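# LEARNING FROM THE MOST MISLEADING STATE-ACTION PAIR: AN EXPONENTIAL GAP BETWEEN DETERMINISTIC AND STOCHASTIC AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-optimal reinforcement learning (RL) agent can be explained by naming its most misleading state-action pair, i.e., the choice that looks worst under its own Q-function. We ask how many such explanations it takes to find an optimal policy when they are the only feedback. The answer has two parts. For deterministic agents, exponentially many are necessary. We construct $2^{\Omega(n)}$ sparse-reward tasks with $n$ states in which correcting the named pair always improves the return, yet the explanation of a non-optimal policy is the same in every task. For stochastic agents, $O(n^2k^2\log(nkH))$ explanations suffice to find an exactly optimal policy of any unknown Markov decision process (MDP) with $k$ actions and effective horizon $H$. This bound needs no assumption on action gaps and tolerates inaccurate rankings. For constant $k$ and sparse transitions, it becomes nearly linear in $n$. Both bounds count explanations and leave computation unrestricted.

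## 1 INTRODUCTION

An explanation of an agent's failure can serve two purposes: (1) It can suggest a change that improves the agent. (2) It can reveal something about the task. The UTILITY framework (Anonymous) pursues the first. Its low-level explanation ranks the agent's choices by the *misleading level* $\max_{a'}Q^\pi(s,a')-Q^\pi(s,a)$ and reports the top $K$. The agent is retrained to avoid them, and an increase in return is taken as evidence that the explanation is faithful.

This paper studies the second purpose. A learner repeatedly submits a policy and is told only its most misleading pair. How many rounds does it need to reach an optimal policy? The difficulty is that a misleading pair need not be a mistake. An optimal action can look bad because of what the agent does afterwards.

With two actions per state, the obvious strategy is to switch the reported action. This is Dantzig's simplex rule, which takes $O(n^2H\log H)$ rounds (Ye, 2011; Scherrer, 2016) and can take exponentially many when $H$ is large. However, a learner can also remember every explanation and design its next policy as an experiment. We study how much this freedom helps.

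**Contribution statement.** Our contributions are threefold.

First, we show that an exact and always useful explanation can say nothing about the task. In a family of $2^{\Omega(n)}$ MDPs, the most misleading pair of every non-optimal deterministic policy is given by one formula that depends on the policy alone.

Second, we deduce an unconditional lower bound. Any learner that submits deterministic policies needs $2^{\Omega(n)}$ explanations to exceed one seventh of the optimal return. The learner may use unlimited memory and computation, toss coins, and jump between arbitrary policies.

Third, we show that stochastic policies remove this barrier. If each state-action pair has at most $b\le n$ successors, then $O(bnk^2\log(nkH))$ explanations suffice for exact optimality. The dependence on $H$ is exponentially better than in the guarantee for Dantzig's rule. On our hard family, the bound is $O(n^2)$.

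**Illustrative example.** Table 1 shows the smallest case of our construction, with two decision states and two tasks. Switching the action at the reported state moves the agent to the next row, cyclically, and always raises the return. Each task interrupts this cycle at its own optimal policy. Until the learner happens to submit that policy, the two tasks look the same.

Table 1: Normalized returns $(1-\gamma)J(\pi)$ in two tasks that share their explanations.

| Actions at $(s_1,s_2)$ | Reported state, unless optimal | Task A | Task B |
|---|---|---|---|
| $(+,-)$ | $s_1$ | **0.5** | 0.0714 |
| $(-,-)$ | $s_2$ | 0.0263 | **0.5** |
| $(-,+)$ | $s_1$ | 0.0477 | 0.0475 |
| $(+,+)$ | $s_2$ | 0.0479 | 0.0477 |

## 2 RELATED WORKS

**Explanations and corrections.** Adebayo et al. (2018) observe empirically that some saliency maps barely depend on the model or the data. Theorem 1 proves a similar insensitivity for an explanation that is computed exactly and always helps. Emamjomeh-Zadeh & Kempe (2017) learn quickly from corrections that lie on a shortest path to the target. Our corrections may lead away from it.

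**Lower bounds for policy improvement.** Exponential bounds on MDPs are known for Dantzig's rule and for combinations of classical rules (Fearnley & Savani, 2015; Disser & Mosis, 2023). The closest work is Disser et al. (2025), which proves a subexponential lower bound on MDPs for memoryless rules that use rankings of the improving actions. Their rules see more per round than our learner does, but our bound places no restriction on memory or movement. Unrestricted query lower bounds are known for abstract unique sink orientations, where a query reveals all improving switches (Schurr & Szabó, 2004; arXiv:2612.37748). Such orientations need not come from any MDP; see Weber & Widmer (2022). Our instances are explicit MDPs.

Our construction uses two known devices. One is a Klee–Minty cube whose vertices project into convex position, here onto a parabola (Klee & Minty, 1972; Gärtner et al., 2013; Bach et al., 2025). The other is rescaling advantages by loops (Fearnley & Savani, 2015). The new step is to choose a ratio objective and task-dependent scales so that the largest advantage hides the task.

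**Query upper bounds.** Shrinking a set of hypotheses by means of small inconsistency certificates is classical (Hegedüs, 1995; Hellerstein et al., 1996). Chen et al. (2024) use Brouwer's theorem to select informative queries for finding fixed points of contractions. Their oracle evaluates the map at any point, whereas ours takes a policy and returns one index. Our topological step is Sperner's lemma for products of simplices (Freund, 1986). What we add are two scale-free estimates, Lemmas 4 and 5, which give exact optimality without any dependence on action gaps.

## 3 PROBLEM FORMULATION

Consider an MDP $(\mathcal S,\mathcal A,\gamma,P,r)$ with $n$ states, $k\ge2$ actions and $H=1/(1-\gamma)$. A policy $\pi$ *plays* $(s,a)$ if $\pi(a|s)>0$. Define
$$l^\pi(s,a)=\max_{a'}Q^\pi(s,a')-Q^\pi(s,a),\qquad L(\pi)=\max\{l^\pi(s,a):\pi(a|s)>0\}.$$
By the Bellman optimality equation, $L(\pi)=0$ if and only if $\pi$ is optimal from every state. Maximizing over all played pairs corresponds to demonstrations that cover the agent's behavior.

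**Definition 1.** *Let $\alpha\ge1$. A pair $(s,a)$ is $\alpha$-valid for $\pi$ if it is played and $l^\pi(s,a)\ge L(\pi)/\alpha>0$. An $\alpha$-explainer answers "optimal" if $L(\pi)=0$, and otherwise returns an arbitrary $\alpha$-valid pair.*

The case $\alpha=1$ is the exact explainer, and larger $\alpha$ allows errors in the ranking. In each round, the learner submits a policy and receives the answer. It observes no transitions, returns or numerical levels. A learner that draws deterministic policies at random still submits deterministic policies. A stochastic policy is explained through its own Q-function.

## 4 DETERMINISTIC AGENTS NEED EXPONENTIALLY MANY EXPLANATIONS

Subsection 4.1 constructs the tasks, and Subsection 4.2 shows that they share their explanations.

### 4.1 THE TASK FAMILY

The idea is to place all policies on a line and make the return an affine function of $1/D$, where $D$ is the signed distance to a secret point. This function increases along the line except at its pole, so "take one step forward" is good advice everywhere else.

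**The line.** Let $m\ge2$ be even. For a string $g\in\{\pm1\}^m$, define
$$\xi_t=g_tg_{t+1}\cdots g_m,\qquad X(g)=\sum_{t=1}^m\xi_t10^t,\qquad d_t=\xi_t\sum_{u=1}^t\xi_u10^u .$$
The map $g\mapsto\xi$ is a bijection, and $X$ orders the strings $\xi$ as binary numbers. We have
$$d_1=10,\qquad d_{t+1}=10^{t+1}+g_td_t. \tag{1}$$
Thus $d_t$ depends only on $g_1,\dots,g_{t-1}$, is strictly increasing in $t$, and satisfies $10\le d_t\le\sum_{u=1}^t10^u$. Let $g^{(t)}$ be $g$ with coordinate $t$ flipped. This flip negates $\xi_1,\dots,\xi_t$, so $X(g^{(t)})=X(g)-2\xi_td_t$.

**The secret.** A secret is a string $g^*$ with $\xi^*_t=-1$ for every even $t$, where stars mark quantities computed from $g^*$. There are $2^{m/2}$ secrets. Put
$$D(g)=X(g^*)+1-X(g),\qquad h_t=4(d_t^*+\xi_t^*)\in[36,\,5\cdot10^t].$$
Then $D(g)\equiv1\pmod{20}$, and $D(g)=1$ only for $g=g^*$.

**The layers.** Layer $0$ is the initial state $o$. Layer $t\in\{1,\dots,m\}$ has a decision state $s_t$ and a bypass state $z_t$. There are also two absorbing states, *goal* and *failure*, so $n=2m+3$. The actions are $\pm1$ and differ only at decision states. Hence a deterministic policy is a string $g$.

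From a state in layer $t<m$, the agent moves to $s_{t+1}$ and to $z_{t+1}$ with probability $\frac14$ each. The exception is $s_t$, where action $a$ makes these probabilities $\frac14+\frac a{20}$ and $\frac14-\frac a{20}$.

Each pair $(x,a)$ in layers $0,\dots,m$ also leads to *goal* with probability $q(x,a)$ and to *failure* with probability $c(x,a)-q(x,a)$. All remaining probability returns to $o$. Let $\epsilon=200^{-m}/22$ and $Z=\sum_{t=0}^m2^{-t}$. We set $c=\epsilon/Z$ and $q=\epsilon/(2Z)$, except that
$$c(s_t,-g_t^*)=\frac\epsilon Z+2\epsilon\,20^th_t,\qquad q(s_t,-g_t^*)=\frac\epsilon{2Z}+2\epsilon\,20^t\,\frac{h_t+18\xi_t^*}{20}. \tag{2}$$
The bounds on $h_t$ give $\epsilon/2\le c\le\frac12$ and $0\le q\le c/2$, so these are valid probabilities.

**The slowdown.** Define
$$\omega_t=\begin{cases}2^{-t}&\text{if }\xi_t^*=-1,\\ 2^{-t-2}&\text{if }\xi_t^*=+1,\end{cases}\qquad \kappa_t=\frac{\omega_t}{10^t},\qquad w_t=\frac{\kappa_t}{20^t}.$$
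Modify both actions at $s_t$ so that the agent stays at $s_t$ with probability $1-w_t$ and otherwise moves as above.

**The discount and reward.** Every pair in the layers now fails with probability at least $\frac\epsilon4\min_tw_t\ge1/H_m$, where $H_m=352\cdot80000^m$. Take any $\gamma$ with $H\ge H_m$. For each such pair, divide the probabilities of all destinations other than *failure* by $\gamma$, and assign the remainder to *failure*. The reward is one at *goal* and zero elsewhere. We denote this MDP by $M_{g^*}$ and the return from $o$ by $J$. Each pair has at most six successors.

### 4.2 THEORETICAL ANALYSIS

The first lemma shows that both $D$ and $D^2$ can be accumulated along the layers.

**Lemma 1.** *For every $g$,*
$$D(g)=1+\sum_{t:\,g_t\ne g_t^*}2\xi_t^*d_t(g),\qquad D(g)^2=1+\sum_{t:\,g_t\ne g_t^*}h_td_t(g).$$

Fix $g$, and write $D=D(g)$ and $D_t=D(g^{(t)})=D+2\xi_td_t$.

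**Lemma 2** (returns and advantages)**.** *In $M_{g^*}$, we have $J(g)=\frac H{20}(1+9/D)$ and*
$$Q^g(s_t,-g_t)-Q^g(s_t,g_t)=\frac{9\epsilon H}{5|D|}\,a_t,\qquad\text{where } a_t=-\operatorname{sign}(D)\,\xi_t\kappa_tD_t .$$

Let $i(g)$ be the smallest $t$ with $\xi_t=-1$, or $m$ if there is none. This index does not depend on the secret.

**Lemma 3.** *If $g\ne g^*$, then $a_{i(g)}>0$ and $a_{i(g)}>a_t$ for every $t\ne i(g)$.*

**Theorem 1** (lower bound)**.** *The $2^{m/2}$ tasks $M_{g^*}$ differ only in their transition probabilities and have the following properties.*

*(i) The policy $g^*$ is optimal with return $H/2$. Every other string has return at most $H/14$.*

*(ii) For every $g\ne g^*$, the unique most misleading pair is $(s_{i(g)},g_{i(g)})$. Switching this action strictly increases the return.*

*(iii) Let the secret be uniformly random. Suppose that a possibly randomized learner submits at most $T$ deterministic policies to the exact explainer and then outputs a deterministic policy. The output exceeds one seventh of the optimal return with probability at most $(T+1)2^{-m/2}$.*

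Constant success probability therefore requires $\Omega(2^{n/4})$ rounds. For $H=H_m$, this is $\Omega(H^{0.03})$ with $n=O(\log H)$, so no bound polynomial in $n$ and $\log H$ is possible.

Part (ii) also limits what improvement can certify about an explanation. A formula that ignores the task improves every non-optimal deterministic agent in every one of these tasks.

## 5 STOCHASTIC AGENTS NEED POLYNOMIALLY MANY EXPLANATIONS

This section considers an arbitrary MDP with at most $b$ successors per pair. The learner knows only $n,k,b,H$ and $\alpha$. There are two challenges.

**Challenge (i):** Action gaps can be arbitrarily small, so no fixed additive precision identifies an optimal policy.

**Challenge (ii):** The learner needs a query on which the remaining candidate tasks disagree. By Theorem 1, deterministic policies may offer almost no disagreement.

### 5.1 PROBLEM TRANSFORMATION

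We address Challenge (i) by discretizing the ratios of consecutive gaps. A *model* is a pair $(p,r)$ in which each $p(\cdot|s,a)$ is nonnegative and has total mass at most $\gamma$. Its values satisfy $Q^\pi=r+pV^\pi$ and $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$. An MDP is the model with $p=\gamma P$, and Definition 1 applies to all models.

**Lemma 4** (a finite family)**.** *There is an explicit family $\mathcal F$ of models, with $\ln|\mathcal F|=O(bnk\log(\alpha nkH))$, that has the following property. For every MDP $M$ as above, there is $M'\in\mathcal F$ such that, for every policy, each pair that is $\alpha$-valid in $M$ is $2\alpha$-valid in $M'$.*

### 5.2 THE PROPOSED ALGORITHM

Let $N=\lceil8\alpha kH\rceil$, and let $\Pi_N$ be the set of policies whose probabilities are multiples of $1/N$.

**Algorithm 1** Learning from the most misleading pair

1. Set $\mathcal V=\mathcal F$.
2. Choose $\pi\in\Pi_N$ for which every pair is $2\alpha$-valid in at most $(1-1/k)|\mathcal V|$ models of $\mathcal V$.
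3. Submit $\pi$. If the answer is "optimal", output $\pi$.
4. Otherwise, keep in $\mathcal V$ only the models in which the answer is $2\alpha$-valid for $\pi$, and go to step 2.

### 5.3 THEORETICAL ANALYSIS

Challenge (ii) is to show that step 2 is always possible. The key fact is that nearby policies cannot have all the actions of one state reported.

**Lemma 5** (stability)**.** *Fix a state $s$ and $\beta\ge1$. Let $(\pi_a)_{a\in\mathcal A}$ be policies whose pairwise total variation distances are at most $1/(4\beta H)$ at every state. Then there is no model in which $(s,a)$ is $\beta$-valid for $\pi_a$ for all $a$.*

On the other hand, every labeling of $\Pi_N$ by played pairs contains such a configuration. Hence the candidate models cannot nearly agree on one labeling.

**Lemma 6** (progress)**.** *For every nonempty finite set $\mathcal V$ of models, a policy as in step 2 exists.*

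**Theorem 2** (upper bound)**.** *Against any $\alpha$-explainer, Algorithm 1 outputs an exactly optimal policy after $O(bnk^2\log(\alpha nkH))$ rounds.*

Theorem 2 applies to ranked top-$K$ explanations for every $K\ge1$, since it uses only the first entry. For constant $b$, $k$ and $\alpha$, it is tight up to the logarithmic factor in the following sense.

**Proposition 1.** *Any learner that tosses no coins, even one that submits stochastic policies, receives at least $n(k-1)$ explanations before the answer "optimal" on some MDP with $b=1$, for some exact explainer.*

## 6 CONCLUSION

How much the most misleading pair teaches depends on the agent being explained. For deterministic agents, it can always help and still leave the learner with an exhaustive search. For stochastic agents, polynomially many such pairs lead to an optimal policy. Our results have two limitations. The lower bound concerns explanations that name one pair without its numerical level, and we do not know whether it extends to every fixed $K\ge2$. Also, Algorithm 1 uses exponential computation between rounds. Attaining a comparable number of rounds in polynomial time remains open.

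## REFERENCES

J. Adebayo, J. Gilmer, M. Muelly, I. Goodfellow, M. Hardt, and B. Kim. Sanity checks for saliency maps. *NeurIPS*, 2018.

Anonymous. Utilizing explainable reinforcement learning to improve reinforcement learning: A theoretical and systematic framework. Manuscript.

arXiv:2612.37748. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. 2026.

E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in convex quadratic maximization. Preprint, 2025.

X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.

Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684, 2025.

Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. arXiv:2309.14034, 2023.

E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. *NeurIPS*, 2017.

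J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

R. M. Freund. Combinatorial theorems on the simplotope that generalize results on the simplex and cube. *Mathematics of Operations Research*, 1986.

B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. Preprint, 2013.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.

V. Klee and G. J. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.

B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 2016.

I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete & Computational Geometry*, 2004.

S. Weber and J. Widmer. Realizability makes a difference: A complexity gap for sink-finding in USOs. arXiv:2207.05985, 2022.

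Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

## A PROOF

### A.1 PROOF OF LEMMA 1

Change $g^*$ into $g$ one coordinate at a time, in increasing order. Initially $D=1$. Before step $t$, the string is $y=(g_1,\dots,g_{t-1},g_t^*,\dots,g_m^*)$. It has $d_t(y)=d_t(g)=:d$ and $\xi_u(y)=\xi_u^*$ for $u\ge t$. Hence
$$D(y)=1+\xi_t^*d_t^*-\xi_t^*d.$$
If $g_t\ne g_t^*$, step $t$ reverses the sign of the last term. This adds $2\xi_t^*d$ to $D$ and adds $4\xi_t^*d\,(1+\xi_t^*d_t^*)=h_td$ to $D^2$. ∎

### A.2 PROOF OF LEMMA 2

First consider the process before the slowdown and the discount. A *lap* starts at $o$ and ends at the next return to $o$ or at absorption. It reaches layer $t$ with probability $2^{-t}$, so its expected length is $Z$. The probability $\nu_t$ that it visits $s_t$ satisfies $\nu_1=\frac14$ and $\nu_{t+1}=2^{-t-2}+g_t\nu_t/20$. By (1),
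$$\nu_t=\frac{d_t}{2\cdot20^t}.$$
By (2) and Lemma 1, the probabilities that a lap is absorbed and that it reaches *goal* are, respectively,
$$E\sum_{\rm lap}c=\epsilon D^2,\qquad E\sum_{\rm lap}q=\frac\epsilon2+\frac\epsilon{20}\big(D^2-1+9(D-1)\big)=\frac{\epsilon(D^2+9D)}{20}. \tag{3}$$
Let $W(x)$ be the probability of eventually reaching *goal* from $x$ under $g$. Then $\rho:=W(o)=(1+9/D)/20$.

Put $U=W-\rho$. The one-step advantage of a pair $(x,a)$ with respect to $W$ is
$$A(x,a)=q(x,a)-\rho\,c(x,a)+\sum_{y\text{ in the next layer}}\Pr(y|x,a)\,U(y)-U(x).$$
It vanishes on the pairs played by $g$. Sum it over a lap of $g^{(t)}$ and take expectations. The $U$ terms telescope to $-U(o)=0$, and $\nu_t$ is the same for $g$ and $g^{(t)}$. Applying (3) to $g^{(t)}$ gives
$$\nu_tA(s_t,-g_t)=\frac{\epsilon(D_t^2+9D_t)}{20}-\rho\epsilon D_t^2=\frac{9\epsilon}{20}\cdot\frac{D_t(D-D_t)}{D}.$$
Since $D-D_t=-2\xi_td_t$, we obtain $A(s_t,-g_t)=-\frac{9\epsilon}5\,20^t\xi_tD_t/D$.

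The slowdown leaves $W$ unchanged and multiplies this advantage by $w_t=\kappa_t/20^t$. In the discounted MDP, *goal* has value $H$ and *failure* has value $0$. From the layers, $\gamma P$ equals the slowed kernel on all destinations other than *failure*. Thus $V^g=HW$, and advantages are also multiplied by $H$. ∎

### A.3 PROOF OF LEMMA 3

Note that $\kappa_t\ge5\kappa_{t+1}$. The inequality $1+2\sum_{u=1}^{\tau-1}10^u<\frac29 10^\tau$ gives two facts about any string $y$.

- If $\xi(y)$ agrees with $\xi^*$ at all indices $\ge\tau$, then $|D(y)|<\frac2910^\tau$.
- If $\tau$ is the largest index at which they differ, then $D(y)$ has sign $\xi_\tau^*$ and $\frac{16}910^\tau<|D(y)|<\frac{20}910^\tau$.

Write $i=i(g)$, and let $j$ be the largest index with $\xi_j\ne\xi_j^*$.

**Case 1: $D>0$.** Here $X(g)<X(g^*)$ and $\xi_j=-1$, so $\xi_i=-1$. If $\xi_t=+1$, then $a_t=-\kappa_t(D+2d_t)<0$. If $\xi_t=-1$, then $a_t=\kappa_t(D-2d_t)$.

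Flipping $g_i$ increments $\xi$ as a binary number. Hence $X(g^{(i)})\le X(g^*)$, so $D_i\ge1$ and $a_i>0$. Since $\kappa_t$ decreases and $d_t$ increases, every $t>i$ with $\xi_t=-1$ has $a_t<a_i$.

**Case 2: $D<0$.** Here $\xi_j=+1$, $\xi_j^*=-1$, $\omega_j=2^{-j}$ and $a_t=\xi_t\kappa_tD_t$. Applying the two facts to $y=g^{(t)}$ gives:

- For $t<j$, $a_t$ has sign $-\xi_t$, and $\frac{16}9\kappa_t10^j<|a_t|<\frac{20}9\kappa_t10^j$.
- For $t=j$, $|a_j|<\frac292^{-j}$.
- For $t>j$, $\frac{16}9\omega_t<a_t<\frac{20}9\omega_t$.

There are three subcases.

*(a) Some $t<j$ has $\xi_t=-1$.* Then $i<j$ and $a_i>\frac{16}9\kappa_i10^j\ge\frac{80}92^{-j}$. This exceeds $a_t$ for all $t\ge j$. For $i<t<j$, we have $a_t<\frac49\kappa_i10^j$. For $t<i$, we have $a_t<0$.

*(b) $\xi_1=\dots=\xi_j=+1$ and $j<m$.* One of $j+1,j+2$ is even and at most $m$, and $\xi$ agrees with $\xi^*$ above $j$. Hence $i\in\{j+1,j+2\}$ and $\xi_i^*=-1$, so $a_i>\frac{16}92^{-i}$.

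Every other $t>j$ has $\omega_t\le2^{-i-1}$, because either $t>i$, or $t=i-1$ and $\xi_t^*=+1$. These indices therefore have $a_t<\frac{10}92^{-i}$. Finally, $a_j<\frac892^{-i}$, and $a_t<0$ for $t<j$.

*(c) $\xi_1=\dots=\xi_j=+1$ and $j=m$.* Then $i=m$, and $a_t<0$ for $t<m$. The string $g^{(m)}$ minimizes $X$, so $D_m\ge1$ and $a_m>0$. ∎

### A.4 PROOF OF THEOREM 1

(i) At $g^*$, we have $D=1$ and $a_t=-\kappa_t(\xi_t+2d_t)<0$ for all $t$. Hence $g^*$ is optimal, with return $H/2$. Every other string has $1/D\le1/21$, so its return is at most $H/14$.

(ii) Levels vanish outside the decision states, so Lemmas 2 and 3 identify the most misleading pair. The switch has positive advantage at a state reached with positive probability. It therefore strictly increases the return.

(iii) Fix the learner's coins, and simulate it by answering each query $g$ with $(s_{i(g)},g_{i(g)})$. Its queries and output form a set of at most $T+1$ strings that does not depend on the secret. If $g^*$ is outside this set, then by (ii) the real run equals the simulated run, and the output is not $g^*$. Now apply (i) and average over the coins. ∎

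### A.5 PROOF OF LEMMA 4

**Construction.** Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. Replacing $r$ by $-\Delta$ subtracts $V^*(s)$ from every $Q^\pi(s,\cdot)$ and changes no level. We may therefore assume $M=(p,-\Delta)$. Every state has an action of gap zero. Let $\delta_1>\delta_2>\cdots$ be the distinct positive gaps, of which there are at most $nk$.

Set $\eta=1/\lceil12\alpha nkH^4\rceil$. Obtain $p'$ by rounding each entry of $p$ down to a multiple of $\eta$. Set $\delta_1'=1$, and let $\delta_{i+1}'/\delta_i'$ be $\delta_{i+1}/\delta_i$ rounded up to a multiple of $\eta$. Obtain $\Delta'$ by replacing each $\delta_i$ with $\delta_i'$ and keeping the zeros. Put $M'=(p',-\Delta')$.

Let $\mathcal F$ consist of all models of this form. Each is specified by the ranks of its gaps, the rounded ratios and a sparse rounded kernel. Thus
$$|\mathcal F|\le(nk+1)^{nk}\,\eta^{-nk}\,\big(n(1+1/\eta)\big)^{bnk},$$
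which gives the stated size.

**Normalization.** Fix $\pi$ with $L(\pi)>0$ in $M$, and let $\delta_i$ be the largest gap that it plays. Validity is invariant under positive scaling of rewards. We may therefore use the rewards $-u=-\Delta/\delta_i$ in $M$ and $-u'=-\Delta'/\delta_i'$ in $M'$. We drop the superscript $\pi$ and use primes for $M'$. Played pairs have $u,u'\in[0,1]$, so $V$ and $V'$ take values in $[-H,0]$.

We claim that $L\ge1/H$. Let $v=\|V\|_\infty$. An action of gap zero has $Q\ge-\gamma v$, so every played pair has $Q\ge-\gamma v-L$. This gives $v\le HL$. A played pair with $u=1$ has $Q\le-1$, so $1\le\gamma v+L\le HL$.

**Comparison.** Replace $u$ and $u'$ by $\min(u,H)$ and $\min(u',H)$. This changes neither the values nor the Q-values of played pairs. It also leaves $\max_aQ(s,a)$ unchanged in both models. Indeed, an affected action has Q-value at most $-H$ before and after, while an action of gap zero has Q-value at least $-\gamma H$.

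For $j\ge i$, the ratio $\delta_j/\delta_i$ is a product of at most $nk$ factors in $(0,1]$. Rounding moves each factor by at most $\eta$ within $(0,1]$, so it moves the product by at most $nk\eta$. For $j<i$, the same holds for $\delta_i/\delta_j$, and $x\mapsto\min(1/x,H)$ is $H^2$-Lipschitz. Thus, after truncation, $\|u-u'\|_\infty\le H^2nk\eta$. From
$$Q-Q'=-(u-u')+(p-p')V+p'(V-V'),$$
we get $\|Q-Q'\|_\infty\le H(H^2nk\eta+Hn\eta)\le2H^3nk\eta$. Hence every played pair satisfies
$$|l-l'|\le4H^3nk\eta\le\frac1{3\alpha H}\le\frac L{3\alpha}.$$
It follows that $L'\le4L/3$. If $l(s,a)\ge L/\alpha$, then $l'(s,a)\ge2L/(3\alpha)$, which is positive and at least $L'/(2\alpha)$. ∎

### A.6 PROOF OF LEMMA 5

Suppose that such a model exists. Among the $k$ policies, let $\pi$ have the smallest $L$. Let $a^\circ$ maximize $Q^\pi(s,\cdot)$. Put $\pi'=\pi_{a^\circ}$ and $e=\|V^{\pi'}-V^\pi\|_\infty$.

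We have $\|Q^{\pi'}-Q^\pi\|_\infty\le\gamma e$, and hence $\|l^{\pi'}-l^\pi\|_\infty\le2\gamma e$. Since $l^\pi(s,a^\circ)=0$, validity gives
$$0<L(\pi')\le\beta\,l^{\pi'}(s,a^\circ)\le2\beta\gamma e. \tag{4}$$
Since $L(\pi)\le L(\pi')$, every pair played by either policy satisfies $0\le l^{\pi'}\le L(\pi')+2\gamma e\le4\beta\gamma e$. At each state $x$,
$$V^{\pi'}(x)-V^\pi(x)=-\sum_a\big(\pi'(a|x)-\pi(a|x)\big)\,l^{\pi'}(x,a)+\sum_a\pi(a|x)\big(Q^{\pi'}(x,a)-Q^\pi(x,a)\big).$$
The first sum has absolute value at most $4\beta\gamma e/(4\beta H)=\gamma(1-\gamma)e$. The second has absolute value at most $\gamma e$. Thus $e\le(1-(1-\gamma)^2)e$, so $e=0$. This contradicts (4). ∎

### A.7 PROOF OF LEMMA 6

Suppose that no such policy exists. Then each $\pi\in\Pi_N$ has a pair $\sigma(\pi)$ that is $2\alpha$-valid in more than $(1-1/k)|\mathcal V|$ models. In particular, $\pi$ plays $\sigma(\pi)$.

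Let $\Pi$ be the convex set of all policies. For $x\in\Pi$, define
$$f_{s,a}(x)=\sum_{\pi\in\Pi_N:\ \sigma(\pi)=(s,a)}\max\{0,\ 1/N-\|x-\pi\|_\infty\}.$$
The map $f$ is continuous and nonnegative, and it has two further properties.

- It is never zero. Rounding the entries of $x$ up or down, while preserving their sum at each state, gives a grid policy at distance less than $1/N$.
- If $f_{s,a}(x)>0$, then $x(a|s)>0$, because a grid policy labeled $(s,a)$ has $\pi(a|s)\ge1/N$.

By Brouwer's theorem, the map $x\mapsto\operatorname{Proj}_\Pi(x-f(x))$ has a fixed point $x$. By the characterization of Euclidean projection, $x$ minimizes $\langle f(x),\cdot\rangle$ over $\Pi$. Choose $(s,a^\circ)$ with $f_{s,a^\circ}(x)>0$. Since $x$ plays this pair, $a^\circ$ minimizes $f_{s,\cdot}(x)$. Therefore $f_{s,a}(x)>0$ for every $a$.

For each $a$, we thus obtain $\pi_a\in\Pi_N$ with $\sigma(\pi_a)=(s,a)$ and $\|\pi_a-x\|_\infty<1/N$. Their pairwise total variation distances are less than $k/N\le1/(8\alpha H)$. Each of the $k$ labels fails to be $2\alpha$-valid in fewer than $|\mathcal V|/k$ models, so all of them are valid in some model. This contradicts Lemma 5 with $\beta=2\alpha$. ∎

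### A.8 PROOF OF THEOREM 2

The model $M'$ of Lemma 4 is never removed. Hence $\mathcal V$ stays nonempty, and step 2 is always possible by Lemma 6. After $T$ answers other than "optimal", we have $1\le|\mathcal V|\le(1-1/k)^T|\mathcal F|$, so $T\le k\ln|\mathcal F|$. The answer "optimal" therefore arrives within $1+k\ln|\mathcal F|=O(bnk^2\log(\alpha nkH))$ rounds. ∎

### A.9 PROOF OF PROPOSITION 1

Let every action be a self-loop. At state $s\in\{1,\dots,n\}$, one action has reward $0$. The other $k-1$ actions are *wrong* and have reward $-2^{-s}$. Under every policy, a wrong action at $s$ has level $2^{-s}$.

An adversary declares actions wrong as follows. Let $s$ be the first state with fewer than $k-1$ declared actions. If the query plays a declared action at an earlier state, the adversary reports such a pair at the earliest such state. Otherwise, it reports any played action at $s$ and declares it wrong.

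Every answer is a most misleading pair in every MDP consistent with the declarations. Each round adds at most one declaration, so the adversary can continue for at least $n(k-1)$ rounds. ∎
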